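# Limits of the K-Linear Mappings for Canonical Polyadic Decomposition, and Unique Decompositions Beyond Them for Slices with Three to Five Rows

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathbb K=\mathbb R$ or $\mathbb C$, let $3\leqslant I\leqslant J$, and let

$$\mathcal T=\sum_{r=1}^R \mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r\in\mathbb K^{I\times J\times I_3}\tag{1}$$

be a Canonical Polyadic Decomposition (CPD) in which $\mathbf C$ has full column rank. De Lathauwer [1] uses a trilinear mapping $\Phi^{(3)}$ to certify uniqueness of (1) and to compute it by linear algebra. He verifies his condition for $3\times7\times12$ tensors of rank 12, and proposes $K$-linear mappings $\Phi^{(K)}$ as a way to go further. We determine the largest rank that these mappings reach, and we construct unique decompositions of larger rank. Put $R_0=(I-1)(J-1)$.

Contributions:

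- For $R>R_0$, no order $K$ works, whatever the factor matrices.
- For $R=R_0$ and generic $\mathbf A,\mathbf B$, we find the exact dimension of the null space at every order. The least order that works is $I$ when $J\geqslant I+4$, and we list the other cases.
- For $I\leqslant5$ and every $J$, the largest rank of a CPD that is unique over $\mathbb C$ is exactly $R_0+1$. The examples are real and nongeneric. They include an explicit $3\times7\times13$ tensor of rank 13.
- For $\mathbf a_r=\mathbf b_r$ and every $I$, the largest such rank is exactly $\binom I2+1$.

For $I\geqslant6$ and unsymmetric slices, the largest rank is $R_0$ or $R_0+1$. We do not decide which.

**Preceding work.** Let $\mathsf U$ be the complex span of the matrices $\mathbf a_r\mathbf b_r^T$. The CPD (1) is unique over $\mathbb C$ if and only if these matrices are linearly independent and their multiples are the only rank-1 matrices in $\mathsf U$ [2]. Generically this holds if and only if $R\leqslant R_0$. For $R=R_0+1$, a generic $\mathsf U$ contains

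$$D=\binom{I+J-2}{I-1}$$

rank-1 matrices up to scale, so that there are $\binom DR$ decompositions [3]. In our examples the $D$ matrices coalesce into exactly $R$ independent ones.

At rank $R_0+1$ there are real tensors with only one real decomposition [4, 5]; see [6] for symmetric slices. Those tensors have further decompositions over $\mathbb C$. For $3\times7\times13$, even real uniqueness has probability zero [5, Theorem 1.6].

The mapping of order 2 comes from [7]. It is proved to work generically for $R\leqslant(I-1)(J-2)/2$ in [8]. Domanov and De Lathauwer [9] developed the higher orders and checked numerically that they reach $R_0$ when $R_0\leqslant24$. That some sufficiently high order works generically is noted in [8]. Hilbert functions were used to analyze a different CPD algorithm in [10]. The residual computation in Section 2 is a standard device, which [11] uses for forms through general points of projective space.

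## 2 Order of the mapping

For $K\geqslant2$, let $\Phi^{(K)}$ be the symmetric $K$-linear mapping on $I\times J$ matrices obtained by polarizing the forms

$$(x_{i_1j_1}x_{i_2j_2}-x_{i_1j_2}x_{i_2j_1})\,x_{i_3j_3}\cdots x_{i_Kj_K}.\tag{2}$$

Assume that the matrices $\mathbf X_r=\mathbf a_r\mathbf b_r^T$ are linearly independent. Let $\bar{\mathbf P}_K$ have the columns $\Phi^{(K)}(\mathbf X_{r_1},\dots,\mathbf X_{r_K})$, $r_1\leqslant\dots\leqslant r_K$, and let $n_K$ be the dimension of its null space.

The $R$ columns with $r_1=\dots=r_K$ vanish, so $n_K\geqslant R$. The condition of [1] is that the other columns are independent, that is, $n_K=R$. We then say that *order $K$ works*. This property passes to every subset of the terms. Define

$$h_m=\binom{I-1}{m}\binom{J-1}{m},\qquad H_m=h_0+\dots+h_m .$$

Note that $h_1=R_0$ and $H_m\leqslant D$.

**Theorem 1.** *Let $3\leqslant I\leqslant J$ and $K\geqslant2$, and let the matrices $\mathbf a_r\mathbf b_r^T$ be linearly independent.*

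1. *If $R>R_0$, then order $K$ does not work.*
2. *If $R=R_0-d$ with $d\geqslant0$, then $n_K\geqslant h_K-d\,h_{K-1}$.*
3. *If $R=R_0$ and $\mathbf A,\mathbf B$ are generic, then $n_K=\max\{R_0,h_K\}$.*

*Proof.* The rank of $\bar{\mathbf P}_K$ does not depend on the field, so we work over $\mathbb C$. Let $S$ be the quotient of $\mathbb C[x_{ij}]$ by the ideal of $2\times2$ minors. This is the coordinate ring of the Segre variety. It is Cohen–Macaulay of dimension $I+J-1$ [12], with Hilbert series

$$\sum_m\binom{m+I-1}{m}\binom{m+J-1}{m}t^m=\frac{\sum_m h_mt^m}{(1-t)^{I+J-1}}.$$

Hence its quotient by $I+J-2$ generic linear forms has Hilbert function $H_m$. Its quotient by $I+J-1$ generic linear forms has Hilbert function $h_m$.

Let $L$ be the space of linear forms that vanish on $\mathsf U$, so that $\dim L=IJ-R$. Up to nonzero column scalings, the rows of $\bar{\mathbf P}_K$ are the coefficient vectors of the forms (2) restricted to $\mathsf U$. Therefore

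$$n_K=\dim(S/LS)_K.\tag{3}$$

Among all spaces $L$ of a given dimension, the right-hand side is smallest for a generic one.

If $R=R_0+1$, then $\dim L=I+J-2$ and $n_K\geqslant H_K\geqslant R+h_2>R$. For larger $R$, pass to a subset of $R_0+1$ terms. This proves part 1.

If $R=R_0-d$, then $\dim L=I+J-1+d$. The first $I+J-1$ generic forms leave dimension $h_K$ in degree $K$, and each further form removes at most $h_{K-1}$. This proves part 2.

For part 3 we already have $n_K\geqslant\max\{R_0,h_K\}$. It suffices to find one complex example with the reverse inequality. That inequality is Zariski open, and real factor matrices are Zariski dense.

Let $L_0$ be spanned by $I+J-2$ generic linear forms. By Bertini's theorem and the Cohen–Macaulay property, $S/L_0S$ is the coordinate ring of a set $\mathsf X$ of $D$ distinct points. This set is a generic hyperplane section of an irreducible curve. By the uniform position theorem [13, Chapter III], every subset $\mathsf Y\subseteq\mathsf X$ imposes exactly $\min\{|\mathsf Y|,H_m\}$ conditions on forms of degree $m$.

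Take as our terms any subset $\mathsf Z\subset\mathsf X$ of size $R_0$. Any $H_1=R_0+1$ points of $\mathsf X$ are independent. So $L$ is spanned by $L_0$ and one form $\lambda$, which vanishes at no point of $\mathsf X\setminus\mathsf Z$. The multiples of $\lambda$ in $(S/L_0S)_K$ therefore form a space of dimension $\min\{D-R_0,H_{K-1}\}$. By (3),

$$n_K=H_K-\min\{D-R_0,H_{K-1}\}=\max\{R_0-(D-H_K),\,h_K\}\leqslant\max\{R_0,h_K\}.\qquad\square$$

**Corollary 1.** *Let $3\leqslant I\leqslant J$ and let $\mathbf A,\mathbf B$ be generic. For $R=R_0$, order $K$ works if and only if $K\geqslant K_0$, where*

$$K_0=\begin{cases}\max\{2,I-2\}&\text{if }J=I,\\ I-1&\text{if }J\in\{I+1,I+2\}\text{ or }(I,J)=(3,6),\\ I&\text{otherwise.}\end{cases}$$

*These orders also work for every $R<R_0$.*

*Proof.* We must decide when $h_K\leqslant R_0$. For $2\leqslant K\leqslant I-2$, the two factors of $h_K$ are at least $I-1$ and $J-1$. Both bounds are attained only if $K=I-2=J-2$. For $K\geqslant I$ we have $h_K=0$.

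For $K=I-1$, the ratio $h_K/R_0=\binom{J-2}{I-2}/(I-1)^2$ is strictly increasing in $J$. At $J=I+2$ it equals $I/(2I-2)<1$. At $J=I+3$ it equals $I(I+1)/(6I-6)$, which is 1 for $I=3$ and larger than 1 for $I>3$. The last claim follows by passing to subsets. $\square$

**Example 1.** For $3\times7$ slices, $(h_0,h_1,h_2)=(1,12,15)$. Generic factors with $R=12$ give $n_2=15$ and $n_3=12$, in agreement with the computation in [1]. For $I\geqslant4$, the trilinear mapping reaches $R_0$ only for slices of size $4\times4$, $4\times5$, $4\times6$ and $5\times5$.

**Remark 1.** The second mapping of [1], $\Psi^{(3)}$, does not help either. Each of its components depends on only two of its three arguments, so

$$\sum_{r_1,r_2,r_3\in\{1,2\}}(-1)^{r_1+r_2+r_3}\,\Psi^{(3)}(\mathbf X_{r_1},\mathbf X_{r_2},\mathbf X_{r_3})=\mathcal O .$$

The two terms with $r_1=r_2=r_3$ vanish. The independence assumption of [1, Section 3] thus fails whenever $R\geqslant2$.

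## 3 Uniqueness at rank $R_0+1$

**Theorem 2.** *No CPD with $I\times J$ slices and $R>R_0+1$ is unique over $\mathbb C$, whatever $\mathbf C$ is. If $I\in\{3,4,5\}$, then for every $J\geqslant I$ there exist real $\mathbf A,\mathbf B$ with $R_0+1$ columns such that (1) is unique over $\mathbb C$ for every $\mathbf C$ of full column rank.*

The proof takes up the rest of this section.

**Upper bound.** In a CPD the matrices $\mathbf a_r\mathbf b_r^T$ are independent, since otherwise one term could be absorbed in the others. The Segre variety has codimension $R_0$. If $R>R_0+1$, it therefore meets $\mathbb P(\mathsf U)$ in infinitely many points. Choose $\mathbf a\mathbf b^T=\sum_r d_r\mathbf a_r\mathbf b_r^T$ proportional to none of the given matrices, say with $d_1\neq0$. Then

$$\mathcal T=\mathbf a\otimes\mathbf b\otimes\frac{\mathbf c_1}{d_1}+\sum_{r>1}\mathbf a_r\otimes\mathbf b_r\otimes\Big(\mathbf c_r-\frac{d_r}{d_1}\mathbf c_1\Big)\tag{4}$$

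is a second decomposition.

**Bilinear systems.** Consider $I+J-2$ bilinear equations with real coefficients in $\mathbf x\in\mathbb C^I$ and $\mathbf y\in\mathbb C^J$. From now on $J<I$ is allowed. A *solution* is a pair of nonzero vectors, each taken up to scale. Call the system *extremal of size $(I,J)$* if it has exactly $(I-1)(J-1)+1$ solutions, all of them real, and their matrices $\mathbf x\mathbf y^T$ are linearly independent.

Every rank-1 matrix in the span of these matrices is again a solution. By the criterion of [2], it is enough to construct extremal systems. For $J=1$ and $J=2$ we have the extremal systems

$$x_iy_1=0\quad(1\leqslant i<I),\qquad\text{and}\qquad x_i(y_1-iy_2)=0\quad(1\leqslant i\leqslant I).\tag{5}$$

The solutions of the second are $\mathbf x=\mathbf e_i$, $\mathbf y=(i,1)$.

**Three rows.** Number the entries of $\mathbf y$ from $0$ to $J-1$ and put $y_J=0$. Take the $J+1$ equations

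$$(x_1-x_2)y_0=0,\qquad (x_3-jx_1)y_j=(j+1)x_2y_{j+1}\quad(0\leqslant j<J).$$

If $x_2\neq0$, then $y_0$ determines $\mathbf y$, so $y_0\neq0$. We may take $y_0=x_1=x_2=1$. Then $y_j=\binom{x_3}{j}$, and the last equation says that $\binom{x_3}{J}=0$.

If $x_2=0$, then $x_1\neq0$, since otherwise $\mathbf y=\mathbf 0$. Taking $x_1=1$ gives $y_0=0$ and $(x_3-j)y_j=0$ for all $j$. The solutions are therefore

$$\begin{aligned}\mathbf x&=(1,1,q),&\mathbf y&=\left(\tbinom q0,\dots,\tbinom q{J-1}\right),&&0\leqslant q<J,\\ \mathbf x&=(1,0,q),&\mathbf y&=\mathbf e_q,&&1\leqslant q<J.\end{aligned}\tag{6}$$

In the first family, the second rows of the matrices $\mathbf x\mathbf y^T$ form an invertible triangular matrix. In the second family, the second rows vanish and the first rows are independent. So the $2J-1$ matrices are independent, and the system is extremal.

**Example 2.** For $J=7$, take the 13 pairs (6) as $(\mathbf a_r,\mathbf b_r)$ and let $\mathbf C$ be the identity. This integer $3\times7\times13$ tensor has exactly one CPD over $\mathbb C$. A generic tensor of the same size and rank has $\binom{28}{13}$.

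**An auxiliary matrix for four and five rows.** Let $k=I-2\in\{2,3\}$. We will enlarge an extremal system by $k$ unknowns $\mathbf z\in\mathbb C^k$ at a time. An auxiliary matrix confines the new solutions to a few curves and points. On each curve we can then prescribe the remaining equation.

Write $\mathbf x=(x_1,\dots,x_k,u,v)$, and let $\mathbf e_u,\mathbf e_v$ be the last two unit vectors. Indices of $x_i$, $z_i$, $\alpha_i$ and $\mathbf e_i$ are read modulo $k$. With $(\alpha_1,\alpha_2,\alpha_3)=(-2,0,2)$, define the $k\times k$ matrix $\mathbf G(\mathbf x)$ by

$$(\mathbf G(\mathbf x)\mathbf z)_i=\begin{cases}uz_i+vz_{i+1}&\text{if }k=2,\\ x_{i+1}z_i+(u-\alpha_iv)z_{i+1}+vz_{i+2}&\text{if }k=3.\end{cases}$$

We determine the set $\Gamma$ of pairs of nonzero vectors $(\mathbf x,\mathbf z)$, up to scale, such that for every $i$

$$x_iz_i=0,\qquad\text{and}\qquad(\mathbf G(\mathbf x)\mathbf z)_i=0\ \text{ if }x_i=0.\tag{7}$$

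If no $x_i$ vanishes, then $\mathbf z=\mathbf 0$. If $k=3$ and only $x_i$ vanishes, then $\mathbf z=\mathbf e_i$ and $(\mathbf G\mathbf z)_i=x_{i+1}\neq0$. Hence at most one of $x_1,\dots,x_k$ is nonzero on $\Gamma$.

Suppose that all of them vanish. Then $\det\mathbf G$ is $u^2-v^2$ for $k=2$, and $u^3-4uv^2+v^3$ for $k=3$. This form has $k$ distinct real zeros. We obtain $k$ real points of $\Gamma$, which we call *axis points*. Their vectors $\mathbf z$ are independent, being eigenvectors of a regular pencil for distinct eigenvalues.

Suppose that only $x_i=s$ is nonzero, so that $z_i=0$. For $k=2$, (7) reduces to $u=0$. For $k=3$, it reduces to

$$(u-\alpha_{i+1}v)z_{i+2}=0,\qquad sz_{i+2}+vz_{i+1}=0 .$$

Thus the rest of $\Gamma$ consists of the points with $s\neq0$ on the following curves, with parameter $(s:t)$. On each curve, $\mathbf G(\mathbf x)\mathbf z=g(s,t)\,\mathbf e_i$.

| $k$ | curve | $\mathbf x$ | $\mathbf z$ | $g(s,t)$ |
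|---|---|---|---|---|
| 2 | $\gamma_i$ | $s\mathbf e_i+t\mathbf e_v$ | $\mathbf e_{i+1}$ | $t$ |
| 3 | $\gamma_i$ | $s\mathbf e_i+t\mathbf p_i$ | $s\mathbf e_{i+1}-t\mathbf e_{i+2}$ | $t\,((\alpha_{i+1}-\alpha_i)s-t)$ |
| 3 | $\gamma_i'$ | $s\mathbf e_i+t\mathbf e_u$ | $\mathbf e_{i+1}$ | $t$ |

Here $\mathbf p_i=\alpha_{i+1}\mathbf e_u+\mathbf e_v$. Each $g$ is divisible by $t$ and not by $s$. The curves $\gamma_i$ and $\gamma_i'$ share the point $t=0$.

On $\gamma_i$, write $\mathbf x\mathbf z^T=\sum_{j=0}^{k-1}s^{k-1-j}t^j\,\mathbf W_{ij}$. For both values of $k$ we have $\mathbf W_{i0}=\mathbf e_i\mathbf e_{i+1}^T$. For $k=2$ we have $\mathbf W_{i1}=\mathbf e_v\mathbf e_{i+1}^T$, and for $k=3$,

$$\mathbf W_{i1}=\mathbf p_i\mathbf e_{i+1}^T-\mathbf e_i\mathbf e_{i+2}^T,\qquad\mathbf W_{i2}=-\mathbf p_i\mathbf e_{i+2}^T .$$

On $\gamma_i'$ we have $\mathbf x\mathbf z^T=s\mathbf W_{i0}+t\mathbf W_i'$, where $\mathbf W_i'=\mathbf e_u\mathbf e_{i+1}^T$.

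**Lemma 1.** *Each of the following families is linearly independent:*

1. *the matrices $\mathbf W_{ij}$, together with the $\mathbf W_i'$ if $k=3$;*
2. *the matrices $\mathbf W_{ij}$, together with the matrices $\mathbf x\mathbf z^T$ of the axis points.*

*Proof.* Restrict a linear relation to the first $k$ rows. There the $\mathbf W_{ij}$ with $j<k-1$ are distinct matrix units up to sign, and all the other matrices vanish. So these $\mathbf W_{ij}$ do not occur in the relation.

Each remaining matrix of the first family has one nonzero column. When two of them share a column, its values are $\mathbf e_u$ and some $-\mathbf p_i$, which are independent. This proves part 1.

For part 2, apply the linear map defined by $\mathbf x\mathbf z^T\mapsto\mathbf G(\mathbf x)\mathbf z$. It annihilates the matrices of the axis points and sends $\mathbf W_{i,k-1}$ to $g(0,1)\mathbf e_i\neq\mathbf 0$. So only the axis points can occur in the relation. Their matrices are independent because their vectors $\mathbf z$ are. $\square$

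**The extension step.** Call an extremal system *split* if $k$ of its equations have the form $x_i\ell_i(\mathbf y)=0$, $1\leqslant i\leqslant k$, for linear forms $\ell_i$. Both systems (5) are split.

**Lemma 2.** *Let $I\in\{4,5\}$ and $J\geqslant1$. If there is a split extremal system of size $(I,J)$, then there is one of size $(I,J+k)$.*

*Proof.* Write the other $J$ equations as $\mathbf F(\mathbf x)\mathbf y=\mathbf 0$, where $\mathbf F$ is a $J\times J$ matrix of linear forms.

Keep the coordinates $x_1,\dots,x_k$, and replace $u,v$ by generic real linear forms in $\mathbf x$. On each curve and at each axis point, some fixed nontrivial combination of $u$ and $v$ vanishes. After the replacement, none of these finitely many combinations vanishes at an old solution. So the vector $\mathbf x$ of an old solution occurs neither on the curves, including at $s=0$, nor at an axis point.

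Let $N:\mathbb R^{I\times k}\to\mathbb R^J$ be a linear map, to be chosen, and extend it to complex matrices. Consider the following system in $\mathbf x$ and $(\mathbf y,\mathbf z)$:

$$\begin{aligned}x_iz_i&=0&&(1\leqslant i\leqslant k),\\ x_i\ell_i(\mathbf y)+(\mathbf G(\mathbf x)\mathbf z)_i&=0&&(1\leqslant i\leqslant k),\\ \mathbf F(\mathbf x)\mathbf y+N(\mathbf x\mathbf z^T)&=\mathbf 0.\end{aligned}\tag{8}$$

It has $I+(J+k)-2$ equations, and the first $k$ have the split form. Its solutions with $\mathbf z=\mathbf 0$ are the old ones. For any other solution, $(\mathbf x,\mathbf z)\in\Gamma$.

At an axis point the first two groups of equations hold for all $\mathbf y$. The matrix $\mathbf F(\mathbf x)$ is invertible, since a null vector would give an old solution. Hence each axis point gives exactly one solution, which is real.

On a curve with index $i$, the system reduces to

$$\mathbf M(s,t)\,\mathbf y+\begin{pmatrix}g(s,t)\\ N(\mathbf x\mathbf z^T)\end{pmatrix}=\mathbf 0,\qquad\mathbf M(s,t)=\begin{pmatrix}s\,\ell_i\\ \mathbf F(\mathbf x)\end{pmatrix}.\tag{9}$$

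The $(J+1)\times J$ pencil $\mathbf M$ has full column rank for every $(s,t)\neq(0,0)$, again because a null vector would give an old solution. Its Kronecker form [14, Chapter XII] is therefore a single bidiagonal block, with $s$ on the diagonal and $t$ below it. It follows that the signed maximal minors $\mu_0,\dots,\mu_J$ of $\mathbf M$ are a basis of the real binary forms of degree $J$.

Let $\mu_0$ be the minor that omits the first row. The other minors are divisible by $s$, so they are a basis of the forms of degree $J$ divisible by $s$. In particular, $\mu_0(0,1)\neq0$. System (9) is solvable, and then uniquely, if and only if $(s:t)$ is a zero of

$$f=\mu_0\,g+\sum_{j=1}^J\mu_j\,N(\mathbf x\mathbf z^T)_j .$$

Set $N(\mathbf W_{i0})=\mathbf 0$ for every $i$. By part 1 of Lemma 1, the values of $N$ on the other $\mathbf W_{ij}$ and on the $\mathbf W_i'$ can be chosen freely. Thus, on each curve separately, the entries of $N(\mathbf x\mathbf z^T)$ can be any real forms of degree $\deg g$ that are divisible by $t$.

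The sum in $f$ can then be any real form of degree $J+\deg g$ that is divisible by $st$. Since $t$ divides $g$, we can make $f$ equal to any real form of that degree which is divisible by $t$ and takes the value $\kappa=\mu_0(0,1)g(0,1)\neq0$ at $(0,1)$. With the value of $\kappa$ that belongs to each curve, choose

$$f=\kappa\,t^J\prod_{j=1}^{k-1}(t-js)\ \text{ on }\gamma_i,\qquad f=\kappa\,t^{J+1}\ \text{ on }\gamma_i'.$$

Each $\gamma_i$ now carries exactly $k$ solutions, all real. The curve $\gamma_i'$ carries only the solution at $t=0$, which it shares with $\gamma_i$. With the axis points there are $k^2+k=k(I-1)$ new solutions, as required.

By the Vandermonde determinant, the $k$ matrices $\mathbf x\mathbf z^T$ obtained on $\gamma_i$ are a basis of the span of $\mathbf W_{i0},\dots,\mathbf W_{i,k-1}$. By part 2 of Lemma 1, the blocks $\mathbf x\mathbf z^T$ of all the new solutions are independent. The old solutions are independent and have this block equal to zero. So (8) is extremal. $\square$

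For $I=4$, Lemma 2 and the systems (5) cover every $J$. For $I=5$ we also need the starting value $J=3$. Take the six equations

$$x_iz_i=0\quad(1\leqslant i\leqslant3),\qquad\mathbf G(\mathbf x)\mathbf z=\mathbf 0 .$$

Their solutions are the three axis points and the zeros of $g$ on the curves. By the table, there are two real zeros on each $\gamma_i$ and no further zero on $\gamma_i'$. These nine solutions are independent by part 2 of Lemma 1, so the system is split and extremal. This completes the proof of Theorem 2. $\square$

**Remark 2.** For $I\in\{3,4,5\}$, the bound $R\leqslant R_0$ is thus necessary for generic uniqueness over $\mathbb C$, but not for uniqueness of a given tensor. By Theorem 1, no order $K$ certifies the decompositions of Theorem 2.

## 4 Symmetric slices

For $\mathbf a_r=\mathbf b_r$ there is a simpler construction, which needs no restriction on $I$.

**Theorem 3.** *For every $I\geqslant2$, the largest rank of a CPD with $\mathbf a_r=\mathbf b_r\in\mathbb C^I$ that is unique over $\mathbb C$ is $\binom I2+1$. It is attained by a real $\mathbf A$, with any $\mathbf C$ of full column rank. For $I\geqslant4$, no order $K$ works at this rank.*

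*Proof.* The symmetric rank-1 matrices have codimension $\binom I2$ among the symmetric matrices. So (4) gives the upper bound as before.

For $m\geqslant0$ we construct equations

$$x_j^2=q_j(x_1,\dots,x_{j-1}),\qquad1\leqslant j\leqslant m,\tag{10}$$

with real polynomials $q_j$ of degree at most 2. Their complex solution set $\mathsf Z_m$ will have three properties:

- it consists of $\binom{m+1}2+1$ real points;
- it contains $m+1$ affinely independent points;
- every function on it is the restriction of a polynomial of degree at most 2.

Start with the single point $\mathsf Z_0$. Given $\mathsf Z_m$, choose an affinely independent subset $\mathsf Y$ of size $m+1$. Let $q_{m+1}$ equal 1 on $\mathsf Y$ and 0 on the rest of $\mathsf Z_m$. Then

$$\mathsf Z_{m+1}=(\mathsf Y\times\{-1,1\})\ \cup\ ((\mathsf Z_m\setminus\mathsf Y)\times\{0\}),$$

which has the first two properties. A function on $\mathsf Z_{m+1}$ that is even in $x_{m+1}$ is interpolated by a polynomial of degree at most 2 in $x_1,\dots,x_m$. An odd function is interpolated by $x_{m+1}$ times an affine function of $x_1,\dots,x_m$. This gives the third property.

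Now take $m=I-1$, and let the $\mathbf a_r$ be the vectors $(1,\mathbf x)$ with $\mathbf x\in\mathsf Z_m$. The matrices $\mathbf a_r\mathbf a_r^T$ are independent by the third property.

A rank-1 matrix in their span is symmetric, so it equals $\mathbf a\mathbf a^T$ for some $\mathbf a=(x_0,\dots,x_m)$. This vector satisfies the homogenized equations (10). If $x_0=0$, these give $x_1=0$, then $x_2=0$, and so on. Hence $x_0\neq0$, and $\mathbf a$ is a multiple of some $\mathbf a_r$. Uniqueness follows from [2].

Finally, for symmetric slices and $R=\binom I2+1$, formula (3) identifies $n_K$ with the dimension in degree $2K$ of $\mathbb C[x_0,\dots,x_{I-1}]$ modulo $I-1$ quadrics. This dimension is smallest for generic quadrics, for which the Hilbert series is $(1+t)^{I-1}/(1-t)$. So

$$n_K\geqslant\sum_{j=0}^{2K}\binom{I-1}{j}\geqslant R+\binom{I-1}{3},$$

which exceeds $R$ when $I\geqslant4$. $\square$
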